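# Technical Note: Sequence Independent Lifting with a Sharp Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the superadditive lifting theorem for rational mixed-integer programs in which integer variables are fixed at a bound. Suppose that the superadditive function is the value function of a mixed-integer program with $n$ inequalities whose right-hand sides are linear in the lifted column. Then all lifting coefficients can be raised simultaneously, each by $1/(hn)$ of the largest increase that a dominating superadditive function could give it, where $h=1.691\ldots$. This fraction is best possible for every $n$. If the lifted columns are nonnegative and have rank $r$, every variable can receive $1/(hr)$ of the coefficient it would get by being lifted first. As an application, we improve the trivial lifting of lattice-free intersection cuts wherever it is not already optimal.

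*Subject classifications:* integer programming: theory, lifting, superadditive functions, worst-case analysis.

## 1. Introduction

Lifting extends an inequality that is valid when some variables are fixed, called the seed, to one that is valid when they are released. The coefficients usually depend on the order of release. Building on the 0–1 results of Wolsey (1977) and Gu et al. (2000), Atamtürk (2004) proves for general mixed-integer programming (MIP) that any superadditive lower bound on the lifting function supplies all coefficients at once. His theorem certifies a facet when the bound is exact, but it gives no measure of strength otherwise.

The theorem has since been extended to nonlinear and conic sets (Richard and Tawarmalani 2010, Atamtürk and Narayanan 2011). Strong superadditive bounds have been designed for particular seeds (Agra and Constantino 2007, Richard et al. 2009, Letchford and Souli 2019, Prasad et al. 2025). For intersection cuts, Dey and Wolsey (2010) and Basu et al. (2013, 2019) study when the best lifting is unique, or becomes unique after one variable is lifted. We know of no earlier guarantee that covers arbitrary seeds and all coefficients and is independent of the number of lifted variables.

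Here we prove such a guarantee. Theorem 6 adds an explicit nonnegative term to every coefficient of Atamtürk's inequality while keeping the lifting sequence independent. The term is a fraction of the room left by the superadditive function, and the fraction depends only on the representation of that function. Corollary 7 gives versions in which no superadditive function has to be supplied. For instance, with one linking row and nonnegative lifted columns, all variables simultaneously receive more than 59% of their largest valid coefficients. Proposition 8 shows that the constants in Theorem 6 cannot be improved.

The constant $h$ comes from bin packing (Baker and Coffman 1981, Lee and Lee 1985). It also governs the total-value heuristic for integer knapsacks (Kohli and Krishnamurti 1992), whose analysis is close to the one-row nonnegative case just mentioned. For several rows we use a vector packing argument closely related to Lavi (2026).

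## 2. Sequential and Superadditive Lifting

Consider a rational MIP in which the integer variables indexed by $F$ are fixed at finite bounds. After shifting or complementing these variables, the feasible set is

$$Q=\Big\{(x,z)\in X\times\mathbb Z_+^F:\ Bx+\sum_{i\in F}a_iz_i\le d\Big\},\qquad X=\{x\in\mathbb L:\ Gx\le b\},$$

where $\mathbb L=\mathbb R^C\times\mathbb Z^I$. There are $m\ge1$ *linking rows*, so $a_i,d\in\mathbb Q^m$, and the data have arbitrary signs. The *side constraints* $Gx\le b$ are optional; Atamtürk (2004) treats all rows as linking rows.

Assume that $Q_0=\{x\in X:Bx\le d\}$ is nonempty and that the seed $\pi x\le\pi_0$ is valid for it. The cone $\{x:Bx\le0,\ Gx\le0\}$ has integral generators, and adding them to a point of $Q_0$ preserves feasibility. Hence

$$\pi x\le0\quad\text{for all real $x$ with } Bx\le0,\ Gx\le0. \tag{1}$$

With $\mathbb Z_{++}$ denoting the positive integers, define

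$$\Phi(a)=\pi_0-\sup\{\pi x:x\in X,\ Bx\le d-a\},\qquad \hat\Phi(a)=\inf_{k\in\mathbb Z_{++}}\frac{\Phi(ka)}k .$$

The *lifting function* $\Phi$ satisfies $\Phi(0)\ge0$, and by (1) it takes values in $\mathbb R\cup\{+\infty\}$.

Let $Q_i$ be the subset of $Q$ on which $z_j=0$ for all $j\ne i$. The inequality $\pi x+\alpha z_i\le\pi_0$ is valid for $Q_i$ if and only if $\alpha\le\hat\Phi(a_i)$ (Wolsey 1976). Thus $\hat\Phi(a_i)$ is the coefficient of $z_i$ when it is lifted first, and no valid lifting gives it more.

**Definition 1.** A function $\phi$ with values in $\mathbb R\cup\{-\infty\}$ is *superadditive* if $\phi(0)=0$ and $\phi(a)+\phi(a')\le\phi(a+a')$ for all $a,a'$. It is *superlinear* if, in addition, $\phi(\lambda a)=\lambda\phi(a)$ for all $\lambda>0$.

Requiring $\phi(0)=0$ loses nothing, since resetting this value to zero preserves both the superadditive inequality and $\phi\le\Phi$.

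**Theorem 1** (Atamtürk 2004, Theorem 5). *If $\phi\le\Phi$ is finite and superadditive, then $\pi x+\sum_{i\in F}\phi(a_i)z_i\le\pi_0$ is valid for $Q$. If also $\phi(a_i)=\Phi(a_i)$ for all $i\in F$ and the seed defines a face of $\operatorname{conv}(Q_0)$ of dimension $\kappa\ge0$, then this inequality defines a face of $\operatorname{conv}(Q)$ of dimension at least $\kappa+|F|$.*

**Remark 1.** Upper bounds on $z$ may be kept as linking rows, in which case they count toward $m$. If they are dropped, all inequalities below remain valid, but $\hat\Phi$ and the statements about strength refer to the relaxed set.

## 3. Bounds on the Lifting Coefficients

For a superadditive $\phi\le\Phi$, let

$$\bar\phi(a)=\inf\Big\{\frac{\Phi(u+ka)-\phi(u)}k:\ k\in\mathbb Z_{++},\ \phi(u)>-\infty\Big\}.$$

We also use the value function

$$\psi(a)=\sup\{\pi x:\ x\in\mathbb L,\ Gx\le0,\ Bx\le a\}.$$

**Lemma 2.** *Let $\phi\le\Phi$ be superadditive.*

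*(a) We have $\phi\le\bar\phi\le\hat\Phi\le\Phi$. Every superadditive $\phi'$ with $\phi\le\phi'\le\Phi$ satisfies $\phi'\le\bar\phi$.*

*(b) The function $\psi$ is superadditive and $\psi\le\Phi$. If $\phi\le\psi$, then $\bar\phi=\hat\Phi$.*

**Proof.** For $\phi'$ as in (a), including $\phi'=\phi$, we have $\Phi(u+ka)\ge\phi'(u+ka)\ge\phi(u)+k\phi'(a)$. Hence $\phi'\le\bar\phi$. Taking $u=0$, and then $k=1$, gives the other inequalities.

By (1), $\psi(0)=0$ and $\psi<+\infty$. Adding feasible solutions shows that $\psi$ is superadditive. Likewise, a feasible solution for $\Phi(u+a)$ plus one for $\psi(u)$ is feasible for $\Phi(a)$. Therefore

$$\Phi(u+a)\ge\Phi(a)+\psi(u)\quad\text{whenever }\psi(u)>-\infty. \tag{2}$$

Setting $a=0$ gives $\psi\le\Phi$. If $\phi\le\psi$, then (2) gives $\Phi(u+ka)-\phi(u)\ge\Phi(ka)$, so $\bar\phi\ge\hat\Phi$. □

**Remark 2.** The bound $\bar\phi$ can be reached for one column at a time. For real $\alpha\le\bar\phi(a)$, the function $u\mapsto\sup_{k\in\mathbb Z_+}\{\phi(u-ka)+k\alpha\}$ lies between $\phi$ and $\Phi$ and is at least $\alpha$ at $a$. It is superadditive, except that it may equal $+\infty$ where $\Phi$ does.

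**Remark 3.** Atamtürk (2004) considers the lower bound $\Psi(a)=\inf\{(\Phi(u+ka)-\Phi(u))/k:\Phi(u)<+\infty,\ k\in\mathbb Z_{++}\}$. Without side constraints, $\Psi(a)=\psi(a)$ whenever $\psi(a)$ is finite. Indeed, (2) gives $\Psi(a)\ge\psi(a)$, and equality is attained at $u=d-a$, $k=1$.

How far all coefficients can move toward $\bar\phi$ together depends on the following measure of $\phi$.

**Definition 2.** Let $n\ge1$ and let $\phi$ be superadditive and finite on $\mathcal A\subseteq\mathbb R^m$. An *$n$-row representation* of $\phi$ on $\mathcal A$ consists of a set $Y=\mathbb Z^{p_1}\times\mathbb R^{p_2}$, a vector $\gamma$, matrices $M$ and $N$ with $n$ rows, and a superlinear function $g$ on $\mathbb R^n$, such that

$$\phi(a)\ge\sup_{y\in Y}\{\gamma y+g(Ma-Ny)\}\quad\text{for all }a\in\operatorname{span}\mathcal A, \tag{3}$$

with equality for $a\in\mathcal A$. The representation is *hard* if $g$ takes only the values $0$ and $-\infty$.

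The basic example is a value function $\sup\{\gamma y:Ny\le Ma,\ y\in Y\}$ with $n$ inequalities. It has a hard representation, with $g=0$ on $\mathbb R^n_+$ and $g=-\infty$ elsewhere. Other common superadditive functions have representations as well.

**Lemma 3.** *Each of the following has an $(m+p)$-row representation.*

*(a) On $\mathbb R^m$, a Gomory function (Blair and Jeroslow 1982) built from linear functions by nonnegative combinations, minima, and $p$ floor operations.*

*(b) On $C_1\cup\dots\cup C_p$, a superadditive function that is affine on each of the nonempty convex sets $C_1,\dots,C_p$.*

*(c) On $\{a:\psi(a)>-\infty\}$, the function $\psi$. Here $p$ counts the integer components of $x$ that occur in the side constraints and are unbounded on $X$. Without side constraints, $p=0$ and the representation is hard.*

**Proof.** In (a) and (b) we take $Y=\mathbb Z^p$, $\gamma=0$, and $Ma-Ny=(a,y)$.

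(a) We show by induction that the function has the form $\max_yg(a,y)$. This is clear for linear functions. For a nonnegative combination or a minimum, apply the same operation to the functions $g$, using separate integer variables. For a floor, add an integer variable $y_0$ and use the function that equals $y_0$ if $y_0\le g(a,y)$ and $-\infty$ otherwise. Each step preserves superlinearity.

(b) For $y\ge0$ let
$$g(a,y)=\sup\Big\{\sum_ly_l\phi(u_l):\ u_l\in C_l,\ \sum_ly_lu_l=a\Big\},$$
and let $g=-\infty$ otherwise. This function is positively homogeneous. It is superadditive because each $C_l$ is convex and $\phi$ is affine on it. For integral $y$ we have $g(a,y)\le\phi(a)$, with equality if $a\in C_l$ and $y$ is the $l$th unit vector. Finally, $g<+\infty$, as one sees by adding to $(a,y)$ a pair $(a',y')$ with $g(a',y')>-\infty$ and $y+y'$ integral.

(c) Write $x=(x^1,x^2,x^3)$, where $x^1$ collects the variables absent from the side constraints and $x^2$ the $p$ counted variables. Partition $\pi$, $B$, and $G$ accordingly. The integer components of $x^3$ are bounded on $X\ne\varnothing$, so they vanish on the rational cone $\{Gx\le0\}$. Their integrality can therefore be dropped from the definition of $\psi$. Let
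$$g(s,x^2)=\sup_{x^3\text{ real}}\{\pi^2x^2+\pi^3x^3:\ B^2x^2+B^3x^3\le s,\ G^2x^2+G^3x^3\le0\}.$$
By (1), $g(0)=0$ and $g<+\infty$, so this linear programming value function is superlinear. Moreover, $\psi(a)=\sup\{\pi^1x^1+g(a-B^1x^1,x^2)\}$ over mixed-integer $(x^1,x^2)$. Without side constraints, $x=x^1$, and $g$ is $0$ on $\mathbb R^m_+$ and $-\infty$ elsewhere. □

Let $t_1=1$ and $t_{i+1}=t_i(t_i+1)$, and put

$$h=\sum_{i\ge1}\frac1{t_i}=1+\frac12+\frac16+\frac1{42}+\cdots=1.69103\ldots.$$

The next lemma is the harmonic bound of bin packing (Baker and Coffman 1981, Lee and Lee 1985). We include its short proof.

**Lemma 4.** *If finitely many positive integers $k_j$ satisfy $\sum_j1/(k_j+1)<1$, then $\sum_j1/k_j\le h$.*

**Proof.** By induction on the number of terms, we show for all $i$ that $\sum_j1/(k_j+1)<1/t_i$ implies $\sum_j1/k_j\le\sum_{l\ge i}1/t_l$. The hypothesis forces $k_j\ge t_i$ for all $j$. If some $k_j=t_i$, delete it and use $1/t_i-1/(t_i+1)=1/t_{i+1}$. Otherwise all $k_j\ge t_i+1$, and
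$$\sum_j\frac1{k_j}\le\frac{t_i+2}{t_i+1}\sum_j\frac1{k_j+1}<\frac1{t_i}+\frac1{t_{i+1}}.\qquad\square$$

Lavi (2026) shows that the relative diagonal entries of a matrix can be packed into as many unit bins as its rank. The packing in the next lemma is of the same kind, and we do not claim that idea as new. We also need the error estimate (b), so we give a direct proof by the classical device of maximizing a determinant.

**Lemma 5.** *Let $g$ be superlinear on $\mathbb R^n$ and finite at $s_1,\dots,s_J$. Put $s=\sum_js_j$ and $\varepsilon=g(s)-\sum_jg(s_j)\ge0$. There are weights $w_j\ge0$ such that*

*(a) the indices with $w_j>0$ split into at most $n$ classes, each of total weight $1$;*

*(b) the numbers $\eta_j=w_jg(s)-g(s_j)-g(w_js-s_j)$ are finite, and $\sum_j\eta_j\le(n+1)\varepsilon$.*

**Proof.** If all $s_j=0$, take $w=0$. Otherwise we may assume that the $s_j$ span $\mathbb R^n$, since restricting $g$ to their span can only lower $n$.

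For an ordered partition $(S_0,S_1,\dots,S_n)$ of the indices, with empty classes allowed, let $v_l=\sum_{j\in S_l}s_j$. Choose a partition that maximizes $|\det(v_1,\dots,v_n)|$. The maximum is positive, because $S_1,\dots,S_n$ may be singletons forming a basis. Write $s_j=\sum_{l=1}^n\tau_{jl}v_l$, set $\tau_{j0}=0$, and define $w_j=\tau_{jl}$ for $j\in S_l$.

Moving $j$ from $S_l$ to $S_{l'}$ adds $s_j(e_{l'}-e_l)^{\mathsf T}$ to the matrix $(v_1,\dots,v_n)$, where $e_1,\dots,e_n$ are the unit vectors and $e_0=0$. This multiplies the determinant by $1+\tau_{jl'}-\tau_{jl}$. By maximality,

$$w_j\ge\tau_{jl'}\qquad\text{for }l'=0,\dots,n. \tag{4}$$

In particular $w_j\ge0$. We have $w_j=0$ on $S_0$. For $l\ge1$, the sum $\sum_{j\in S_l}w_j$ is the $l$th coordinate of $v_l$ in the basis $v_1,\dots,v_n$, which is $1$. This proves (a) and shows that $\sum_jw_j=n$.

For $l\ge1$, exchanging the classes $S_0$ and $S_l$ multiplies the determinant by the $l$th coordinate of $v_0$. That coordinate is therefore at least $-1$. Hence the coordinates $\mu_l=\sum_j\tau_{jl}$ of $s=v_0+\dots+v_n$ are nonnegative. Set $\mu_0=0$.

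Each $g(v_l)$ is finite, and superlinearity gives
$$\sum_{l=0}^ng(v_l)\ge\sum_jg(s_j),\qquad \sum_{l=0}^n\mu_lg(v_l)\le g(s).$$
By (4), $w_js-s_j=\sum_{l=0}^n(w_j-\tau_{jl})v_l$ is a nonnegative combination of the $v_l$. Thus $\eta_j$ is finite, and
$$\sum_jg(w_js-s_j)\ge\sum_{l=0}^n(n-\mu_l)g(v_l)\ge n\sum_jg(s_j)-g(s).$$
Substituting this in $\sum_j\eta_j=ng(s)-\sum_jg(s_j)-\sum_jg(w_js-s_j)$ proves (b). □

## 4. Strengthened Sequence Independent Lifting

**Theorem 6.** *Let $\phi\le\Phi$ be superadditive, with an $n$-row representation on a set $\mathcal A$ that contains all $a_i$, $i\in F$. Let $\rho=hn$ if the representation is hard, and $\rho=\max\{2,hn\}$ otherwise. On $\mathcal A$ define*

$$\phi^+=\phi+\frac{\bar\phi-\phi}{\rho}.$$

*Then*

$$\pi x+\sum_{i\in F}\phi^+(a_i)z_i\le\pi_0 \tag{5}$$

*is valid for $Q$. An infinite coefficient occurs only if its variable vanishes on $Q$, and that term is omitted.*

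*Moreover, suppose that the seed defines a face of $\operatorname{conv}(Q_0)$ of dimension $\kappa\ge0$ and that $\phi(a_i)=\hat\Phi(a_i)$ for all $i$ in a set $E\subseteq F$. Then (5) defines a face of $\operatorname{conv}(Q)$ of dimension at least $\kappa+|E|$.*

**Proof.** We show that, for every finite list $a^1,\dots,a^J\in\mathcal A$ with repetitions allowed,

$$\sum_j\phi^+(a^j)\le\Phi\Big(\sum_ja^j\Big). \tag{6}$$

This proves the first part. Indeed, for $(x,z)\in Q$, list each $a_i$ exactly $z_i$ times and use $\Phi(\sum_ia_iz_i)\le\pi_0-\pi x<+\infty$.

Let $a=\sum_ja^j$. We may assume that $J\ge1$ and $\Phi(a)<+\infty$. Choose $y_j\in Y$ such that, with $s_j=Ma^j-Ny_j$, the number $\beta_j=\gamma y_j+g(s_j)$ is finite. Let $y=\sum_jy_j$, and take $s$, $\varepsilon$, $w_j$, and $\eta_j$ from Lemma 5. By (3) and $\phi\le\Phi$,

$$\sigma:=\Phi(a)-\gamma y-g(s)\ge0,\qquad\text{and}\qquad\sigma+\varepsilon=\Phi(a)-\sum_j\beta_j.$$

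Fix $j$ and a positive integer $k$ with $kw_j\le1$. Since $s-ks_j=(1-kw_j)s+k(w_js-s_j)$, superlinearity gives
$$g(s-ks_j)\ge(1-kw_j)g(s)+kg(w_js-s_j)=g(s)-kg(s_j)-k\eta_j.$$
Applying (3) at $a-ka^j$ with the point $y-ky_j\in Y$, we obtain
$$\phi(a-ka^j)\ge\gamma(y-ky_j)+g(s-ks_j)\ge\Phi(a)-\sigma-k(\beta_j+\eta_j).$$
So $u=a-ka^j$ is admissible in the definition of $\bar\phi(a^j)$, and

$$\bar\phi(a^j)-\beta_j\le\frac\sigma k+\eta_j. \tag{7}$$

If $w_j=0$, let $k\to\infty$ in (7). Otherwise use $k_j=\lfloor1/w_j\rfloor\ge1$. Because $1/(k_j+1)<w_j$, Lemma 4 applies to each class of Lemma 5(a). Summing (7) therefore yields

$$\sum_j\big(\bar\phi(a^j)-\beta_j\big)\le hn\,\sigma+(n+1)\varepsilon\le\rho\Big(\Phi(a)-\sum_j\beta_j\Big).$$

For the last step, $\varepsilon=0$ if the representation is hard, and $n+1\le\max\{2,hn\}$ for every $n\ge1$. Equality holds in (3) on $\mathcal A$, so we may let $\beta_j\to\phi(a^j)$ for all $j$. Dividing by $\rho$ gives (6).

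For the second part, let $i\in E$. By Lemma 2(a), the coefficient of $z_i$ in (5) is $\alpha=\hat\Phi(a_i)$. We claim that some point of $Q_i$ with $z_i>0$ satisfies $\pi x+\alpha z_i=\pi_0$.

By Meyer (1974), $\operatorname{conv}(Q_i)$ is a polyhedron with the same recession cone as the linear relaxation of $Q_i$. It is thus generated by finitely many points of $Q_i$ and finitely many integral recession directions. Suppose the claim fails. Then every generating point with $z_i>0$ has positive slack. Every generating direction with $z_i>0$ strictly decreases $\pi x+\alpha z_i$, because it can be added to a tight point with $z=0$. Hence $\alpha$ can be increased without losing validity for $Q_i$, a contradiction.

Take one such point for each $i\in E$, together with $\kappa+1$ affinely independent tight points with $z=0$. These points are affinely independent and lie on the face defined by (5). □

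**Remark 4.** Theorem 6 contains Theorem 1. Every finite superadditive $\phi$ has a representation on the columns, by Lemma 3(b) with singletons. We have $\phi^+\ge\phi$, and the inequality is strict at every column where some superadditive function between $\phi$ and $\Phi$ improves on $\phi$. Also, $\phi(a_i)=\Phi(a_i)$ implies $\phi(a_i)=\hat\Phi(a_i)$.

The face condition, which rests on Wolsey's (1976) argument, is strictly weaker than that of Theorem 1. For $2x+z_1+z_2\le2$ with $X=\{0,1\}$ and seed $x\le1$, it holds with $\phi(a)=a/2$. Yet no superadditive $\phi\le\Phi$ has $\phi(1)=\Phi(1)=1$, since $\Phi(2)=1$.

**Remark 5.** Raising one coefficient at a time and averaging the resulting inequalities gives the fraction $1/|F|$. Theorem 6 replaces $|F|$ by $\rho$, which for fixed $\phi$ and $\mathcal A$ does not grow with the number of lifted variables. The price is one fractional problem $\bar\phi(a_i)$ per variable. These problems are independent of each other, and lower bounds on their values suffice for validity. Nothing is gained where $\bar\phi=\phi$, and (5) need not define a facet.

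**Remark 6.** The proof of (6) uses no property of $\Phi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ other than $\phi\le\Phi$. Validity therefore extends to conic and other nonlinear sets in which the fixed variables enter only through $\sum_ia_iz_i$.

We next choose $\phi$ so that $\bar\phi=\hat\Phi$. The guarantee is then relative to every valid lifting, whether sequential or simultaneous.

**Corollary 7.** *The inequality $\pi x+\sum_{i\in F}\alpha_iz_i\le\pi_0$ is valid for $Q$ in each of the following cases.*

*(a) We have $\psi(a_i)>-\infty$ for all $i\in F$, and*
$$\alpha_i=\psi(a_i)+\frac{\hat\Phi(a_i)-\psi(a_i)}{\max\{2,\,h(m+p)\}},$$
*with $p$ as in Lemma 3(c). Without side constraints, the denominator may be replaced by $hm$.*

*(b) The columns $a_i$ are nonnegative, they span a space of dimension $r\ge1$, and $\alpha_i=\hat\Phi(a_i)/(hr)$.*

**Proof.** For (a), apply Theorem 6 to $\phi=\psi$, using Lemmas 2(b) and 3(c).

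For (b), let $\phi=0$ on $\mathbb R^m_+$ and $\phi=-\infty$ elsewhere. Then $\phi\le\psi$, so $\bar\phi=\hat\Phi$. Let $M$ map the span $W$ of the columns isomorphically onto $\mathbb R^r$. Taking $Y=\{0\}$, with $g=0$ on $M(W\cap\mathbb R^m_+)$ and $g=-\infty$ elsewhere, gives a hard $r$-row representation on the columns. □

If all integer variables of the seed are bounded on $X$, then $p=0$. With one linking row and $\psi$ finite at the columns, the midpoint $(\psi+\hat\Phi)/2$ is then a valid lifting for columns of both signs.

Finally, we show that the constants are sharp. Since $z\ge0$, lowering coefficients preserves validity. In the examples below, therefore, no lifting method can give every variable a larger fraction.

**Proposition 8.** *For every $n\ge1$, Theorem 6 becomes false if $1/\rho$ is replaced by any larger number $\theta$. This holds for hard and for general representations, even with one linking row and a facet-defining seed. For every $r\ge1$, the fraction $1/(hr)$ in Corollary 7(b) is also best possible.*

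**Proof.** Fix $q\ge1$. Let $T=qt_{q+1}$ and $c_j=T/(t_j+1)+1$ for $j=1,\dots,q$. The $c_j$ are integers, because $t_j+1$ divides $t_{q+1}$. Since $\sum_{j\le q}1/(t_j+1)=1-1/t_{q+1}$,

$$\sum_jc_j=T,\qquad\text{and}\qquad kc_j\le T\ \Longrightarrow\ k\le t_j\quad(k\in\mathbb Z). \tag{8}$$

For Corollary 7(b), take $X=\{0,1\}$, the seed $x\le1$, and the rows $Tx+\sum_jc_jz_{lj}\le T$ for $l=1,\dots,r$. By (8), the column of $z_{lj}$ has $\hat\Phi\ge1/t_j$. The feasible point $x=0$, $z=\mathbf 1$ forces $\theta r\sum_{j\le q}1/t_j\le1$. Letting $q\to\infty$ gives $\theta\le1/(hr)$.

For Theorem 6, we encode this example in one row. Choose distinct primes $P_1,\dots,P_{n-1}>T$. Put $\nu_l=\prod_{i\ne l}P_i$, $\nu=(\nu_1,\dots,\nu_{n-1})$, and $D=T\sum_{l=1}^{n-1}\nu_l$, so that $D=0$ if $n=1$. If $\nu y=D$ with $y\in\mathbb Z_+^{n-1}$, then $y_l\equiv T\pmod{P_l}$. Hence $y_l\ge T$ for all $l$, and so $y=T\mathbf 1$.

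Let $\nu_0=1/(2T)$, $d=D+1/2$, and $\delta=1/(2Td)$. Consider $X=\{0,1\}$, the seed $(D+\delta)x\le D+\delta$, and the row
$$dx+\sum_{l=0}^{n-1}\sum_{j=1}^qa_{lj}z_{lj}\le d,\qquad a_{lj}=c_j\nu_l.$$
Here $\Phi=0$ on $(-\infty,0]$, $\Phi=D+\delta$ on $(0,d]$, and $\Phi=+\infty$ beyond $d$. The function
$$\phi(a)=\sup\{\nu y:\ \nu y\le a,\ y\ge0,\ y\in\mathbb Z^{n-1}\}$$
is superadditive, lies below $\Phi$, and has a hard $n$-row representation on $\mathbb R_+$. It satisfies $\phi(a_{0j})=0$, and $\phi(a_{lj})=a_{lj}$ for $l\ge1$.

We claim that $\bar\phi(a_{lj})-\phi(a_{lj})\ge\delta/t_j$. Let $u\ge0$ and $k\in\mathbb Z_{++}$ satisfy $u+ka_{lj}\le d$. Then $\omega=\phi(u)+k\phi(a_{lj})$ is an integer not exceeding $D$, and we must show that $(D+\delta-\omega)/k\ge\delta/t_j$.

If $\omega\le D-1$, this follows from $k\le d/\nu_0=1/\delta$. Suppose $\omega=D$. For $l\ge1$, the uniqueness of the solution of $\nu y=D$ gives $kc_j\le T$. For $l=0$ we have $u\ge D$, so $ka_{0j}\le1/2$ and again $kc_j\le T$. In both cases $k\le t_j$ by (8), which proves the claim.

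The columns sum to $d$, so $x=0$, $z=\mathbf 1$ is feasible. Validity of the coefficients $\phi+\theta(\bar\phi-\phi)$ then requires
$$D+\theta n\delta\sum_{j\le q}\frac1{t_j}\le D+\delta.$$
Letting $q\to\infty$ gives $\theta\le1/(hn)$.

It remains to treat general representations with $n=1$. Take $X=\{x\in\mathbb R:x\le0\}$, the seed $x\le0$, and the row $x+z_1-z_2\le0$. Then $\Phi(a)=\hat\Phi(a)=\max\{a,0\}$. The function $\phi(a)=\psi(a)=\min\{a,0\}$ is superlinear, so it has a one-row representation, and $\bar\phi=\hat\Phi$ by Lemma 2(b). The two coefficients are $\theta$ and $\theta-1$. The point $x=0$, $z=(1,1)$ forces $\theta\le1/2$. □

## 5. Application: Intersection Cuts

Consider $m$ rows of a simplex tableau in the relaxed form

$$f+\sum_jr_jx_j+\sum_ia_iz_i\in\mathbb Z^m,\qquad x\ge0,\quad z\ge0\text{ integral}, \tag{9}$$

where $f\notin\mathbb Z^m$. Let $K$ be a closed convex set whose interior contains $f$ but no integer point, and let $\Gamma$ be the gauge of $K-f$. The intersection cut $\sum_j\Gamma(r_j)x_j\ge1$ of Balas (1971) is valid when $z=0$.

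A function $\xi$ is a *lifting* of $\Gamma$ if $\sum_j\Gamma(r_j)x_j+\sum_i\xi(a_i)z_i\ge1$ is valid for (9) for every choice of columns. Here smaller coefficients are stronger. The standard choice is the *trivial lifting* (Gomory and Johnson 1972, Balas and Jeroslow 1980),
$$\Gamma^*(a)=\inf_{y\in\mathbb Z^m}\Gamma(a+y).$$
Every lifting is bounded below by the function
$$V(a)=\sup_{k\in\mathbb Z_{++}}\frac{1-\Gamma^*(-f-ka)}k$$
of Dey and Wolsey (2010). To see this, use $k$ units of the integer column $a$ and one unit of a continuous column $y-f-ka$ with $y\in\mathbb Z^m$. In general $V$ is not itself a lifting; see Basu et al. (2019).

**Proposition 9.** *For every such $K$ and $f$, the function*
$$\xi=\Gamma^*-\frac{\Gamma^*-V}{\max\{2,hm\}}$$
*is a lifting of $\Gamma$. It satisfies $\xi\le\Gamma^*$, with strict inequality at every column where some lifting is smaller than $\Gamma^*$.*

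**Proof.** Let $\phi=-\Gamma^*$ and $\Phi(a)=\Gamma^*(-f-a)-1$. The function $\phi$ is superadditive and has an $m$-row representation on $\mathbb R^m$ with $g=-\Gamma$. The interior of $K$ contains no integer point, so
$$\Gamma^*(a)+\Gamma^*(-f-a)\ge\Gamma^*(-f)\ge1,$$
that is, $\phi\le\Phi$. Subadditivity of $\Gamma^*$ also gives $\Phi(u+ka)-\phi(u)\ge\Phi(ka)$, with equality at $u=0$. Hence $\bar\phi=-V$ and $\phi^+=-\xi$.

For a solution of (9), put $a=\sum_ia_iz_i$. By (6) and Remark 6,
$$\sum_j\Gamma(r_j)x_j\ge\Gamma^*(-f-a)=1+\Phi(a)\ge1-\sum_i\xi(a_i)z_i.$$
The last assertion holds because every lifting, including $\Gamma^*$, is at least $V$. □

For two rows, Proposition 9 closes more than 29% of the gap between $\Gamma^*$ and $V$ at all columns simultaneously. It requires neither maximality of $K$ nor uniqueness of the best lifting.
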